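# Rational Formulas for a Point on the Optimal Face of a Bounded Variable Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** After the optimal partition has been found, a finite termination procedure must still produce a point on the optimal face. Weighted projections are exact but may violate the bounds. The nonlinear projection of Williams, El-Bakry, and Tapia stays positive but is not exact. We ask whether a formula rational in the right-hand side can always respect the bounds, and how large its degree must be. Let the face be $\{x: Ax=b,\ 0\le x\le u\}$, where $A$ has full row rank $m$ and $u$ is finite, and let the zonotope $A[0,u]$ have $f$ facets. A signed average of basic solutions lies on the face for every $b$ interior to the zonotope. Its degree is $f-2m+1$, and we prove that no such formula has smaller degree. We also determine the least degree for bounded faces with infinite upper bounds. The degree can be exponential in $m$, whereas degree $O(m/\varepsilon)$ suffices for right-hand sides with relative margin $\varepsilon$.

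**Key words.** finite termination, optimal face, weighted projection, zonotope, Wachspress coordinates, degree lower bound

**AMS subject classifications.** 90C05, 90C51, 52B12, 68Q17

## 1. Introduction.

An interior-point method is usually finished exactly in two steps: guess the optimal partition, then project the iterate onto the affine hull of the corresponding face. An attempt that fails is called a *miss*. No formula can repair a wrong guess. The projection, however, can miss even when the guess is right.

Williams, El-Bakry, and Tapia [17] treat this second difficulty in two ways. They weight each variable by the distance to its nearer bound, which makes misses less frequent in their experiments. They also propose a nonlinear model whose objective is infinite on the boundary of the orthant. Its minimizer is positive, but it has to be computed iteratively, and they do not regard it as an exact solution.

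We ask whether the two virtues can be combined. *Is there a rational formula that never misses when the partition is correct, and what is its least degree?* We answer both questions for every bounded face. The main result is the lower bound, which is attained for every matrix and every vector of bounds.

### 1.1. Background.

Suppose the optimal partition is known. Fix the variables that lie at a bound throughout the optimal face, and remove zero columns and dependent rows. The face becomes

$$\Theta(b)=\{x\in Q: Ax=b\},\qquad Q=\{x\in\mathbf R^n: 0\le x\le u\}. \tag{1}$$

Here $A$ has nonzero columns $a_1,\dots,a_n$ and full row rank $m\ge1$. We allow $u_j\in(0,\infty]$ and put $U=\{j:u_j=\infty\}$. The optimal dual face, written in terms of its positive slacks, also has the form (1), with all upper bounds infinite.

**We assume throughout that the face is bounded.** This is automatic when $U=\emptyset$. In general, by Gordan's theorem, it means that some $\bar y$ satisfies $a_j^T\bar y<0$ for all $j\in U$. It follows that the sets $\Theta(b)$ are uniformly bounded when $b$ ranges over a bounded set.

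The set $Z=AQ$ is an $m$-dimensional polyhedron containing no line. It is a zonotope when $U=\emptyset$. Since the partition is correct, $\Theta(b)$ contains a point with $0<x<u$. Equivalently, $b\in\operatorname{int}Z$. Define

$$f=\text{number of facets of }Z,\qquad \rho=\operatorname{rank}A_U,\qquad \delta=f-2m+\rho .$$

### 1.2. Algorithmic Framework.

Let $x^k$, with $0<x^k<u$, consist of the retained components of the iterate. The modified weighted projection of [17] is

$$\hat x(b)=x^k+D^2A^T(AD^2A^T)^{-1}(b-Ax^k),\qquad d_{jj}=\min(x_j^k,u_j-x_j^k), \tag{2}$$

where $D$ is diagonal. It belongs to the following class.

**Definition 1.** A *rule* is a vector of real rational functions $x(b)=p(b)/q(b)$ such that $Ax(b)=b$ identically. The polynomials $q,p_1,\dots,p_n$ are taken without a common factor. Their coefficients may depend in any way on $A$, $u$, and $x^k$. The *degree* of the rule is $\max_j\deg p_j$. The rule is *safe* if $x(b)\in Q$ for every $b\in\operatorname{int}Z$ with $q(b)\ne0$.

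Since $Ap=qb$, the degree is at least $\deg q+1$. The linear projections and Gaussian elimination techniques of [17] are rules of degree one. A fixed number of projections with rationally updated weights also gives a rule.

We prove that **the least degree of a safe rule is exactly $\delta+1$**.

### 1.3. Notation.

A *basis* is a set $J$ of $m$ indices for which $A_J$ is nonsingular. We write $t_+=\max(t,0)$ and use the conventions $1/\infty=0$ and $\infty\cdot0=0$. The direction space of a face $F$ of $Z$ is $\operatorname{lin}F$, and $G(F)=\{j:a_j\in\operatorname{lin}F\}$. For each facet $F$ we fix an affine function $\ell_F$ that is zero on $F$ and positive on $\operatorname{int}Z$.

Section 2 reviews earlier work, and Section 3 collects four lemmas. Section 4 constructs a safe rule, proves that its degree is optimal, and gives two rules centered at the iterate. Section 5 bounds the cost of never missing. Section 6 lists open questions.

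## 2. Historical Overview.

Ye [18] proved finite termination by projection, and Mehrotra and Ye [11] used Gaussian elimination for the same purpose. Weighted projections appear in [19] and, for bounded variables, in [17]. Their guarantees require the duality gap to be sufficiently small. In the related problem of control allocation, Durham [7] observed that a single generalized inverse does not usually reach the whole zonotope.

The closest earlier work concerns barycentric coordinates. Wachspress [14] and Warren [15] constructed rational coordinates on convex polytopes, and Ju, Schaefer, Warren, and Desbrun [10] expressed them through polar volumes. Warren [16] showed that on a $d$-polytope with $f$ facets the numerators have degree at least $f-d$. Baumbach and Winter [3] recently completed that theory. They point out that denominator degrees are much less well understood, and they found polytopes on which the Wachspress denominator does not have the least degree.

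For finite bounds, a safe rule can be obtained from these coordinates by lifting each vertex of $Z$ to $Q$. Theorem 4.1 is this rule, rewritten in terms of basic solutions and extended to infinite bounds. Its denominator is the numerator of the polar volume. The polar volume is additive over tilings (see Filliman [8], and Gao, Lam, and Xue [9]). Baumbach, Freyer, Weigert, and Winter [2] showed that its numerator has degree $f-2m$ for a zonotope. The construction is therefore an adaptation of known ideas.

The matching lower bound, Theorem 4.2, is to our knowledge new. A rule has one component per variable rather than one per vertex, and it need not arise from barycentric coordinates. The bounds of [3, 16] therefore do not apply to it. We use their observation that positivity forces divisibility by facet equations. For finite bounds, however, that observation supplies at most $f/2$ factors of any numerator, so a further argument is needed. When all bounds are infinite and the columns of $A$ are the homogenized vertices of a polytope, Theorem 4.2 returns Warren's bound for the largest numerator.

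## 3. Technical Results.

**Lemma 3.1.** *Let $F$ be a nonempty face of $Z$. There are finite numbers $v_j^F\in\{0,u_j\}$, $j\notin G(F)$, such that a point $x\in Q$ satisfies $Ax\in F$ if and only if $x_j=v_j^F$ for all $j\notin G(F)$. If $F$ is the set of minimizers of $y^Tb$ on $Z$, then $v_j^F$ minimizes $(a_j^Ty)x_j$ on $[0,u_j]$.*

*Proof.* Minimize $y^TAx$ over $Q$ one coordinate at a time. The coordinates left free are those with $a_j^Ty=0$. Their columns span $\operatorname{lin}F\subseteq y^\perp$, so their indices form $G(F)$. ∎

**Lemma 3.2.** *Let $x=p/q$ with $p,q$ polynomial. Suppose that $q(b)\neq0$ and $x(b)\in\Theta(b)$ on a set $S$. Let $F$ be a face of $Z$, and let $j\notin G(F)$.*

*(i) If $b\in S$ tends to a point of $F$, then $x_j(b)\to v_j^F$.*

*(ii) If $F$ is a facet and the closure of $S$ contains a nonempty relatively open subset of $F$, then $\ell_F$ divides $p_j-v_j^Fq$.*

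*Proof.* The points $x(b)$ stay bounded, and each limit point lies in $Q\cap A^{-1}F$. Lemma 3.1 gives (i). Hence $p_j-v_j^Fq=q\,(x_j-v_j^F)$ tends to zero. In case (ii) this polynomial vanishes on an open subset of the hyperplane $\ell_F=0$. ∎

For a safe rule, (ii) applies to every facet.

**Lemma 3.3.** *There are faces $F_0\subset F_1\subset\dots\subset F_m=Z$, with $\dim F_i=i$, such that $G(F_i)\setminus G(F_{i-1})$ meets $U$ for at least $\rho$ values of $i$.*

*Proof.* We choose the faces in decreasing order of dimension. The recession cone $K_i$ of $F_i$ is pointed and is generated by the columns in $U\cap G(F_i)$. Within $\operatorname{lin}F_i$ it is defined by the linear parts of the facet inequalities of $F_i$.

If $K_i\ne\{0\}$, one of these inequalities is tight on a facet of $K_i$. Let $F_{i-1}$ be the corresponding facet of $F_i$. Then $\dim K_{i-1}\ge\dim K_i-1$. If $K_i=\{0\}$, take any facet of $F_i$.

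The dimension of $K_i$ falls from $\rho$ to $0$ in steps of at most one. Each fall removes an index of $U$ from $G(F_i)$. ∎

**Lemma 3.4.** (Brion [6]; see Barvinok [1] for unbounded polyhedra) *Let $P\subset\mathbf R^m$ be an $m$-dimensional polyhedron containing no line. Suppose each vertex $v$ lies on exactly $m$ edges, with directions $w_1^v,\dots,w_m^v$. If $e^{\xi^Ty}$ is integrable on $P$ and every $\xi^Tw_i^v\neq0$, then*

$$\int_Pe^{\xi^Ty}\,dy=\sum_ve^{\xi^Tv}\,\frac{|\det(w_1^v,\dots,w_m^v)|}{\prod_i(-\xi^Tw_i^v)} .$$

## 4. Mathematical Models and Solution Techniques.

### 4.1. Averaged Basic Solutions.

The correction in (2) is an average of basic corrections with weights $\det(A_JD_J)^2$; see Ben-Tal and Teboulle [5]. The next model is also an average, but its weights depend on $b$ and may be negative.

Choose an auxiliary cost vector $g\in\mathbf R^n$, and put $y^J=A_J^{-T}g_J$ for each basis $J$. Take $g$ generic, so that $a_j^Ty^J\ne g_j$ whenever $j\notin J$. Call $J$ *dual feasible* if $a_j^Ty^J<g_j$ for all $j\in U\setminus J$.

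For a dual feasible $J$, define the basic solution $x^J(b)$ as follows. For $j\notin J$, set $x^J_j=0$ if $a_j^Ty^J<g_j$, and $x_j^J=u_j$ otherwise. The remaining components solve $Ax^J=b$ and need not satisfy their bounds. Summing over dual feasible bases, set

$$x^\circ(b)=\frac{\sum_J\omega_J(b)\,x^J(b)}{\sum_J\omega_J(b)},\qquad
\omega_J=\frac1{|\det A_J|}\prod_{j\in J}\Big(\frac1{x_j^J}+\frac1{u_j-x_j^J}\Big). \tag{3}$$

**Theorem 4.1.** *Formula (3) defines a safe rule $p/q$ with $\deg q\le\delta$ and $\deg p_j\le\delta+1$. Its denominator is positive on $\operatorname{int}Z$. If all bounds are finite, then $0<x^\circ(b)<u$ on $\operatorname{int}Z$.*

*Proof.* For $b\in\operatorname{int}Z$ and any $g\in\mathbf R^n$, integrate the exponential of the dual objective:

$$\Omega(b,g)=\int_{\mathbf R^m}e^{\psi(y;b,g)}dy,\qquad \psi=b^Ty-\sum_ju_j(z_j)_+,\qquad z=A^Ty-g .$$

Write $b=A\tilde x$ with $0<\tilde x<u$. Then

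$$\psi=g^T\tilde x+\sum_j\big(\tilde x_jz_j-u_j(z_j)_+\big)\le g^T\tilde x-\|z\|_1\min_j\min(\tilde x_j,u_j-\tilde x_j).$$

By dominated convergence, $\Omega$ is finite and continuous. It is positive because the region $z_U\le0$ has interior points.

Now let $g$ be generic. The hyperplanes $z_j=0$ divide the region $z_U\le0$ into polyhedra, on each of which $\psi$ is affine. Their vertices are the points $y^J$ with $J$ dual feasible. Near $y^J$ these polyhedra are orthants in the coordinates $z_J$, and

$$\psi=g^Tx^J+\sum_{j\in J}\big(x_j^Jz_j-u_j(z_j)_+\big).$$

Let $b$ avoid the finitely many hyperplanes $x_j^J(b)\in\{0,u_j\}$, $j\in J$, which we call *walls*. Apply Lemma 3.4 to each polyhedron. At $y^J$, the direction $z_j<0$ contributes $1/x_j^J$, and the direction $z_j>0$ contributes $1/(u_j-x_j^J)$. Adding the contributions gives

$$\Omega(b,g)=\sum_J\omega_J(b)\,e^{g^Tx^J(b)}. \tag{4}$$

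The dual feasible bases and the maps $x^J$ are the same throughout an open cone of cost vectors containing $g$. We may therefore differentiate (4) in $g_j$ at the point $\epsilon g$ and let $\epsilon\downarrow0$. The function $\Omega$ is nondecreasing in $g_j$. For $j\notin U$ its derivative is $u_j\int_{z_j>0}e^\psi dy$. We obtain

$$\sum_J\omega_J=\Omega(b,0)>0,\qquad \sum_J\omega_Jx_j^J\ge0,$$

and, for $j\notin U$,

$$\sum_J\omega_Jx_j^J=u_j\int_{a_j^Ty>0}e^{\psi(y;b,0)}dy. \tag{5}$$

Thus $x^\circ(b)\in\Theta(b)$ for all $b\in\operatorname{int}Z$ off the walls.

The sums $\sum\omega_J$ and $\sum\omega_Jx^J$ have at most simple poles, all along walls. Each wall contains a facet of an $m$-dimensional polyhedron $\{b:x^J(b)\in Q\}\subseteq Z$. A wall is therefore either a facet hyperplane of $Z$ or meets $\operatorname{int}Z$. In the second case both sums are bounded near an interior point of $Z$ on the wall, so the pole cancels. Hence

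$$q=\prod_F\ell_F\cdot\sum_J\omega_J,\qquad p=\prod_F\ell_F\cdot\sum_J\omega_Jx^J$$

are polynomials, the products being over all facets.

The factor of $\omega_J$ indexed by $j$ has degree $-2$ if $u_j$ is finite and $-1$ otherwise. Since $|J\cap U|\le\rho$, the degree bounds follow. By continuity, $q=\Omega(b,0)\prod_F\ell_F>0$ and $p/q\in\Theta(b)$ on all of $\operatorname{int}Z$. If $U=\emptyset$, the integrand in (5) is positive everywhere, which gives the strict inequalities. ∎

For example, take $A=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}$ and $u=(1,1,1)^T$. Then $Z$ is a hexagon, and (3) gives

$$x_3^\circ=\frac{b_1b_2(5-b_1-b_2)}{2(2+b_1+b_2-b_1^2+b_1b_2-b_2^2)},\qquad x_i^\circ=b_i-x_3^\circ\quad(i=1,2).$$

At $b=(1/5,1/5)^T$, projection (2) from $x^k=u/2$ misses, with $\hat x_3=-1/30$. Formula (3) returns $(95,95,23)^T/590$.

### 4.2. The Least Degree.

We now show that (3) cannot be improved. The proof constructs a monomial of the denominator one exponent at a time. Each step reduces to a problem in one variable, in which the facets on opposite sides of $Z$ produce disjoint sets of roots.

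**Theorem 4.2.** *Every safe rule $p/q$ has $\deg q\ge\delta$. Consequently, the least degree of a safe rule is $f-2m+\rho+1$.*

*Proof.* Take the faces of Lemma 3.3. Write $G_i=G(F_i)$, $v=v^{F_0}$, and $\hat p_j=p_j-v_jq$. Choose affine coordinates $t_1,\dots,t_m$ on $\mathbf R^m$ such that $F_i$ spans $\{t_{i+1}=\dots=t_m=0\}$ and $t_i\ge0$ on $F_i$. Then

$$t_i(Ax)=\sum_{j\notin G_{i-1}}\alpha_{ij}(x_j-v_j) \tag{6}$$

for certain constants $\alpha_{ij}$.

For $j\in G_i\setminus G_{i-1}$ we have $\alpha_{ij}\neq0$. Moreover, $\alpha_{ij}(x_j-v_j)\ge0$ on $[0,u_j]$, because changing only this coordinate of $v$ keeps the image in $F_i$. Thus $t_i$ ranges over $[0,L_i]$ on $F_i$, where

$$L_i=\sum_{j\in G_i\setminus G_{i-1}}|\alpha_{ij}|u_j>0 .$$

At least $\rho$ of the numbers $L_i$ are infinite.

Order exponent vectors by their last differing entry. The *$i$-tail* of $t_1^{\mu_1}\cdots t_m^{\mu_m}$ is $(\mu_{i+1},\dots,\mu_m)$, and tails are ordered in the same way. Least tails add when polynomials are multiplied. Let $\nu$ be the least exponent vector occurring in $q$. Its $i$-tail $\nu^{(i)}$ is the least $i$-tail in $q$.

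*Step 1. If $1\le i<m$ and $j\notin G_i$, then every monomial of $\hat p_j$ has $i$-tail greater than $\nu^{(i)}$.*

Suppose not. The least $i$-tails of $q$ and $\hat p_j$ have nonzero coefficients in $\mathbf R[t_1,\dots,t_i]$. Choose a relative interior point $\tau$ of $F_i$ at which neither coefficient vanishes. Let $M\ge2$ be an integer exceeding all exponents in $q$ and $\hat p_j$. Consider the curve

$$t_l=\tau_l\quad(l\le i),\qquad t_l=\epsilon^{M^l}\quad(l>i).$$

As $\epsilon\downarrow0$, the least tails dominate. Hence $q\ne0$ and $\hat p_j/q$ stays away from zero.

The curve lies in $\operatorname{int}Z$ for small $\epsilon$. Indeed, $\ell_F(\tau)>0$ if the facet $F$ does not contain $F_i$. If it does, let $l>i$ be least with $F_l\not\subseteq F$. Then $\ell_F=\beta_lt_l+\dots+\beta_mt_m$ with $\beta_l>0$, and the first term dominates. Lemma 3.2(i) now gives $\hat p_j/q\to0$, a contradiction.

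*Step 2. Construction of the monomial.*

Suppose $\eta_1,\dots,\eta_{i-1}$ have been chosen so that $(\eta_1,\dots,\eta_{i-1},\nu_i,\dots,\nu_m)$ occurs in $q$. This holds for $i=1$. For a polynomial $h$, let $Eh\in\mathbf R[t_i]$ be the coefficient in $h$ of

$$t_1^{\eta_1}\cdots t_{i-1}^{\eta_{i-1}}\,t_{i+1}^{\nu_{i+1}}\cdots t_m^{\nu_m}.$$

Then $\gamma=Eq$ is nonzero. Setting $\eta_i=\deg\gamma$ continues the construction. At the end, $q$ contains a monomial of degree $\sum_i\eta_i$.

To estimate $\eta_i$, use (6) and $Ap=qb$ to write

$$\pi:=\sum_{j\in G_i\setminus G_{i-1}}\alpha_{ij}\hat p_j=t_iq-\sum_{j\notin G_i}\alpha_{ij}\hat p_j .$$

By Step 1, $\pi$ has no $i$-tail below $\nu^{(i)}$, and

$$E\pi=t_i\gamma. \tag{7}$$

*Step 3. Counting roots.*

Let $\mathcal F_i$ be the set of facets for which

$$\ell_F=\beta_0+\beta_it_i+\dots+\beta_mt_m,\qquad\beta_i\ne0 .$$

The sets $\mathcal F_1,\dots,\mathcal F_m$ partition the facets. If $F\in\mathcal F_i$ and $j\in G_i\setminus G_{i-1}$, the slope of $\ell_F$ along $a_j$ is $\beta_i\alpha_{ij}\ne0$. Lemmas 3.1 and 3.2(ii) leave two cases.

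Case 1: $\beta_i>0$. Then $v_j^F=v_j$ for all these $j$, so $\ell_F$ divides $\pi$.

Case 2: $\beta_i<0$. Then $v_j^F$ is the opposite bound for all these $j$. Hence $L_i<\infty$, and $\ell_F$ divides $\pi-L_iq$.

Let $P_+$ and $P_-$ be the products of the forms $\ell_F$ in the two cases. Distinct facets have nonproportional forms, so $P_+$ divides $\pi$. If $L_i$ is finite, $P_-$ divides $\pi-L_iq$. Let $\bar P_\pm\in\mathbf R[t_i]$ be obtained by setting $t_{i+1}=\dots=t_m=0$. Their degrees add up to $|\mathcal F_i|$.

Suppose $h=P_\pm h'$ has no $i$-tail below $\nu^{(i)}$. The same is true of $h'$, because the least $i$-tail of $P_\pm$ is zero. Since $P_\pm$ does not involve $t_1,\dots,t_{i-1}$, it follows that $Eh=\bar P_\pm\,Eh'$. By (7),

$$\bar P_+\mid t_i\gamma,\qquad\text{and}\qquad \bar P_-\mid(t_i-L_i)\gamma\quad\text{if }L_i<\infty .$$

Each $\ell_F$ is nonnegative on $F_i$, where it equals $\beta_0+\beta_it_i$. All roots of $\bar P_+$ are therefore at most $0$, and all roots of $\bar P_-$ are at least $L_i$. In particular, the two polynomials are coprime.

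If $L_i<\infty$, their product divides $t_i(t_i-L_i)\gamma$, so $\eta_i\ge|\mathcal F_i|-2$. If $L_i=\infty$, Case 2 does not occur, so $\eta_i\ge|\mathcal F_i|-1$. Summing over $i$ gives $\deg q\ge f-2m+\rho$. Theorem 4.1 supplies the matching upper bound. ∎

**Corollary 4.3.** *Assume that all bounds are finite.*

*(i) Unless $Z$ is a parallelotope, every polynomial rule, of any degree, misses on a nonempty open subset of $\operatorname{int}Z$. This includes (2) with any positive weights independent of $b$.*

*(ii) If every $m$ columns of $A$ are independent, the least degree of a safe rule is $2\binom n{m-1}-2m+1$.*

*(iii) The common denominator of any system of rational barycentric coordinates on $Z$ has degree at least $f-2m$, the degree of the Wachspress denominator.*

*Proof.* The facets of $Z$ come in parallel pairs, one pair for each hyperplane spanned by columns of $A$. Thus $\delta=0$ only for a parallelotope, which gives (i). The same count gives (ii). For (iii), let $\lambda_w(b)$ be the coordinate belonging to the vertex $w$ of $Z$. Then $\sum_w\lambda_w(b)v^{\{w\}}$ is a safe rule whose denominator divides that of the coordinates. ∎

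### 4.3. Rules Centered at the Iterate.

In this subsection all bounds are finite. Formula (3) ignores the iterate, but it can serve as a safeguard for (2). The sum below is modeled on the distance function of [17, §4.3].

**Proposition 4.4.** *Let $\Delta=\hat x(b)-x^k$ and*

$$\theta=\sum_j\Delta_j^2\left(\frac1{x_j^kx_j^\circ}+\frac1{(u_j-x_j^k)(u_j-x_j^\circ)}\right).$$

*Then $x=(\hat x+\theta x^\circ)/(1+\theta)$ is a safe rule, and $x=\hat x+O(\|b-Ax^k\|^2)$ as $b\to Ax^k$.*

*Proof.* We have $\hat x_j+\theta x_j^\circ\ge x_j^k+\Delta_j+\Delta_j^2/x_j^k>0$. The same estimate applies to the slacks $u_j-x_j$. Finally, $\theta=O(\|\Delta\|^2)$ as $b\to Ax^k$. ∎

The large degree in Theorem 4.2 is caused by right-hand sides very close to the boundary of $Z$. To see this, take $x^k=u/2$ in the next result. Its hypothesis then says that $b$ lies in the copy of $Z$ shrunk about its center by the factor $1-\varepsilon$.

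**Proposition 4.5.** *Let $0<\varepsilon<1$, and let $N\ge2(m-1)/\varepsilon$ be a positive integer. There is a rule of degree at most $N$ that returns a point of $\Theta(b)$ whenever some $x^*\in\Theta(b)$ satisfies $\|D^{-1}(x^*-x^k)\|_\infty\le1-\varepsilon$.*

*Proof.* Put $r=b-Ax^k$ and

$$h(y)=\|DA^Ty\|_1,\qquad \sigma(y)=\operatorname{sgn}(A^Ty),\qquad \xi(y)=\frac{r^Ty}{h(y)},\qquad d\mu=e^{-h}dy .$$

Define

$$x(b)=x^k+D\,\frac{\int\sigma\,(1+\xi)^{N-1}\big[\xi+\frac{m-1}N(1+\xi)\big]d\mu}{\int(1+\xi)^{N-1}d\mu}.$$

This has degree at most $N$ in $b$. Under the hypothesis, $|\xi|\le1-\varepsilon$. The bracket is then at most $1$ in absolute value, so $x(b)\in Q$.

It remains to check that $Ax=b$. The gradient of $(h+r^Ty)^Ne^{-h}$ integrates to zero. For bounded $\phi$ that is positively homogeneous of degree zero, radial integration gives $\int\phi h^Nd\mu=(m+N-1)\int\phi h^{N-1}d\mu$, and $\int\phi h^{N-1}d\mu$ is a fixed positive multiple of $\int\phi\,d\mu$. Hence

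$$N\int(r+\nabla h)(1+\xi)^{N-1}d\mu=(m+N-1)\int\nabla h\,(1+\xi)^Nd\mu .$$

Since $\nabla h=AD\sigma$ almost everywhere, this rearranges to $A(x(b)-x^k)=r$. ∎

## 5. Computational Cost.

Formula (3) can have exponentially many terms. We give two results showing that never missing is expensive for other procedures as well. Both apply to the unit-capacity network problem

$$A=(e_m,\ e_1,\dots,e_{m-1},\ e_1-e_m,\dots,e_{m-1}-e_m),\qquad u=(1,\dots,1)^T, \tag{8}$$

where $e_i$ is the $i$th unit vector.

For $I\subseteq\{1,\dots,m-1\}$, the vector $e_m+\sum_{i\in I}e_i$ is orthogonal to $m-1$ independent columns. It is therefore the outer normal of a facet, whose equation is

$$b_m+\sum_{i\in I}(b_i-1)=1 . \tag{9}$$

On this facet $x_1=1$, and on the opposite facet $x_1=0$. Thus $f\ge2^m$.

### 5.1. Linear Solves.

We first allow branching. Consider a procedure that keeps a list of numbers, initially $1,b_1,\dots,b_m$, and performs $T$ stages. Each stage has two parts.

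1. Select one of at most $w$ alternatives, by any criterion.
2. Solve a nonsingular linear system of order at most $w$, and append the solution to the list. The entries and right-hand side are polynomials of degree at most $\kappa$ in the listed numbers.

The polynomials are determined by $A$, $u$, $x^k$, and the selections made so far. The output consists of $n$ entries of the list, in positions determined by the same data.

With $w=O(n)$, a projection with rational weights, a Newton step for the nonlinear model of [17], and a ratio test each take $O(1)$ stages. The weights in (2) are constants. Recomputing their $n$ minima at a new point would require further selections.

**Theorem 5.1.** *If such a procedure returns a point of $\Theta(b)$ for every $b\in\operatorname{int}Z$, then*

$$T\ge\frac{\log(f/2n)}{\log\big(w(w\kappa+1)\big)} .$$

*For $w,\kappa\le n^{O(1)}$, this is $\Omega(m/\log m)$ for problem (8). It is $\Omega(m)$ when $n=m^2$, the bounds are finite, and every $m$ columns are independent.*

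*Proof.* We use degree counting, in the spirit of Ben-Or [4]. Fix a sequence of selections, and let $S$ be the set of $b\in\operatorname{int}Z$ that produce it. Write the list over a common denominator that is nonzero on $S$. By Cramer's rule, each stage multiplies the largest degree by at most $w\kappa+1$. The output on $S$ is therefore $p/q$, with all degrees at most $(w\kappa+1)^T$.

There are at most $w^T$ such sets. Discard those that are nowhere dense. The closures of the others still cover $Z$, and for each of them $Ap=qb$ identically.

Every facet $F$ has a nonempty relatively open subset in one of these closures. For the corresponding $p/q$, Lemma 3.2(ii) shows that $\ell_F$ divides $p_j-v_j^Fq$ for all $j\notin G(F)$. These polynomials are not all zero, because $q\ell_F$ is a linear combination of them.

Each set $S$ gives at most $2n$ polynomials of the form $p_j$ or $p_j-u_jq$. Counting the linear factors of the nonzero ones yields $f\le2n\,w^T(w\kappa+1)^T$. The two special cases follow from $f\ge2^m$ and $f=2\binom{m^2}{m-1}\ge m^{m-1}$. ∎

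### 5.2. Arithmetic Operations.

With comparisons, network feasibility problems are solvable in strongly polynomial time; see Tardos [13]. Without comparisons we obtain a conditional exponential bound.

The $\tau$-conjecture of Shub and Smale [12] concerns nonzero polynomials in $\mathbf Z[t]$ computed from $1$ and $t$ by $T$ additions, subtractions, and multiplications. It asserts that such a polynomial has at most $(1+T)^{O(1)}$ integer roots.

**Theorem 5.2.** *Suppose a safe rule for (8) is computed from $1,b_1,\dots,b_m$ by $T$ operations $+,-,\times,\div$, without branching. Then a nonzero polynomial in $\mathbf Z[t]$ with at least $2^{m-1}$ distinct integer roots can be computed from $1$ and $t$ by $O(m(T+m))$ operations $+,-,\times$. In particular, the $\tau$-conjecture implies $T\ge2^{\Omega(m)}$.*

*Proof.* Carry numerators and denominators separately. In $O(T)$ operations we obtain $P,R\in\mathbf Z[b]$ with $1-x_1=P/R$ and $\deg P\le2^{O(T)}$. By Lemma 3.2(i), $P$ vanishes on every hyperplane (9). It is not the zero polynomial, since $x_1\to0$ at the opposite facets.

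Multiply the leading coefficient of $P$ in $b_m$ by all differences between the sums $\sum_{i\in I}(b_i-1)$ for distinct sets $I$. The product is a nonzero polynomial in $b_1,\dots,b_{m-1}$ of degree $2^{O(T+m)}$. It is therefore nonzero at some integer point with coordinates of size $2^{O(T+m)}$. Each coordinate can be computed from $1$ in $O(T+m)$ operations.

Substitute this point into $P$. The resulting polynomial in $b_m$ is nonzero, and (9) gives $2^{m-1}$ distinct integer roots. ∎

For (8), formula (3) takes $2^{O(m)}$ operations. Under the conjecture, the optimal operation count is therefore $2^{\Theta(m)}$.

## 6. Concluding Remarks.

For a bounded face and a correct partition, exactness is compatible with never missing, and the least degree is $f-2m+\rho+1$. We do not propose (3) for large problems. The results instead support the strategy of [17], which attempts a cheap projection and resumes iterating after a miss. With finite bounds, no choice of weights independent of $b$ can eliminate misses unless $Z$ is a parallelotope.

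Three questions remain open. We do not know whether minimizing a separable convex distance can yield a safe rule for finite bounds when $Z$ is not a parallelotope. We have no lower bound matching Proposition 4.5. Finally, the exponential bound in Theorem 5.2 depends on the $\tau$-conjecture.
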